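# Bregman Deviations with an Unknown Log-Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct time-uniform confidence sets for the parameter of an exponential family whose base measure is unknown, so that its log-partition function and Bregman divergence must be learned. The design may be adaptive, and the base measure needs no regularity. The sets are convex and are built from an *empirical log-partition function*, computed by matrix scaling. For a $d$-dimensional parameter and a scalar statistic of observed size $B$, their radius after $n$ observations has order
$$\log(1/\delta)+d\log(nB)+\sqrt{B\log n}.$$
We prove a matching lower bound for all confidence sets, so the last term is the worst-case price of not knowing the family. For statistics in $\mathbb R^k$ the price is $B^{k/2}$ up to logarithms, and we attain the optimal first-order constant as $\delta\to0$. As an application, we obtain a distribution-free generalized likelihood ratio test for change detection that is first-order optimal against exponential tilts.

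## 1 Introduction

Sequential decision methods need confidence sets that remain valid when data are collected adaptively. For exponential families, such sets come from likelihood ratios. Chowdhury, Saux, Maillard and Gopalan (2023) mixed these ratios over a conjugate prior. They obtained time-uniform bounds on the Bregman divergence of the log-partition function, with radius $\log(1/\delta)$ plus an information gain of order $d\log n$. Emmenegger et al. (2023), Lee et al. (2024) and Clerico et al. (2025) developed related sets for generalized linear models.

These likelihood ratios can be computed only if the family is specified. A learner who assumes Poisson counts when the counts are overdispersed uses the wrong divergence and loses the coverage guarantee. Chowdhury et al. end by asking what can be done when the log-partition function must be learned together with the parameter.

For identically distributed observations nothing can be done, since an unknown base measure absorbs any tilt. The question has content once observations are tilted by different amounts, as with several arms, a regression or a change point. The usual tools then fail. For continuous data the likelihood is unbounded over base measures, which makes universal inference (Wasserman et al., 2020) vacuous. Conditioning on the unordered sample removes the base measure, but the resulting permutation tests are invalid when the design depends on past observations.

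**Outline and contributions.** Section 2 introduces the empirical log-partition function and a comparison lemma. Section 3 contains the deviation inequality (Theorem 3), a matching lower bound (Theorem 4), and a first-order optimal version for vector statistics (Theorem 5). Section 4 treats change detection. The three theorems are proved in the appendices.

## 2 Exponential Families and the Empirical Bregman Divergence

Throughout, $c,C>0$ are absolute constants and $c_k,C_k>0$ depend only on $k$. Their values may change from line to line.

**Exponential families.** For a nonzero measure $h$ on $\mathbb R^k$, set
$$\mathcal L_h(\eta)=\log\int e^{\langle\eta,y\rangle}h(dy),\qquad P_{\eta,h}(dy)=e^{\langle\eta,y\rangle-\mathcal L_h(\eta)}h(dy).$$
Let $\Theta$ be the unit ball of $\mathbb R^d$. At round $t$, a matrix $x_t\in\mathbb R^{k\times d}$ of operator norm at most $1$ is chosen as a function of the past. We then observe a statistic $Y_t=F(X_t)\in\mathbb R^k$ with conditional law
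$$P_t=P_{x_t\theta^*,h}.$$
Both $\theta^*\in\Theta$ and $h$ are unknown. The only assumption on $h$ is that these laws exist. If instead $\|\theta^*\|\le S$, we multiply $Y_t$ by $S$. We write
$$B_n=1\vee\max_{t\le n}\|Y_t\|,\qquad p_t=\frac{dP_t}{dh},\qquad E_t\psi=\int\psi\,dP_t,\qquad \Delta_t=x_t(\theta-\theta^*).$$
The operator $E_t$ integrates over $y$ only, even when $\psi$ depends on the data.

**Distance to a parameter.** A parameter can be ruled out only if no base measure makes it fit. With $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$, we therefore define
$$D_n(\theta)=\inf_{h'}\sum_{t\le n}\mathrm{Hel}^2(P_t,P_{x_t\theta,h'}),\qquad K_n(\theta)=\inf_{h'}\sum_{t\le n}\mathrm{KL}(P_t,P_{x_t\theta,h'}).$$
These quantities control the identifiable part of $\theta-\theta^*$. Whatever $h'$ is, the log-density ratios at rounds $s$ and $t$ differ by an affine function of slope $\Delta_s-\Delta_t$. The two rounds therefore contribute to $D_n(\theta)$ at least
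$$c\inf_b\int\min\{(\langle\Delta_s-\Delta_t,y\rangle-b)^2,1\}\,d(P_s\wedge P_t).$$

**Definition 1 (Empirical log-partition function).** Let
$$\widehat{\mathcal L}_n(\theta)=\min_{w\in(0,\infty)^n}\sum_{t\le n}\Big[\log\sum_{s\le n}w_se^{\langle x_t\theta,Y_s\rangle}-\log w_t\Big],$$
$$\ell_n(\theta)=\sum_{t\le n}\langle x_t\theta,Y_t\rangle-\widehat{\mathcal L}_n(\theta),\qquad W_n(\theta)=\max_\Theta\ell_n-\ell_n(\theta).$$

The objective is invariant under rescaling $w$ and is coercive when $\max_sw_s=1$, so the minimum exists. Finding it amounts to scaling the matrix $(e^{\langle x_t\theta,Y_s\rangle})$ to a doubly stochastic one. The objective is jointly convex in $(\theta,\log w)$, so $\widehat{\mathcal L}_n$ and $W_n$ are convex. If $\widehat\theta_n$ maximizes $\ell_n$, the Bregman divergence $\mathcal B_{\widehat{\mathcal L}_n}(\theta,\widehat\theta_n)$ is at most $W_n(\theta)$, with equality when $\widehat\theta_n$ is interior.

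The function $\ell_n$ is classical. It is the profile empirical likelihood of biased sampling models (Vardi, 1985; Gilbert et al., 1999; Luo and Tsai, 2012) and the objective of inverse entropic transport (Dupuy and Galichon, 2014).

**Comparison property.** The next lemma rests on Geyer's (1994) reading of this likelihood as a classification of the round $t$ from the observation.

**Lemma 2.** *For every $n$ and $\theta\in\Theta$ there are real numbers $a_1,\dots,a_n$ such that, with*
$$q_t(y)=e^{\langle x_t\theta,y\rangle-a_t},\quad m_0=\sum_{t\le n}p_t,\quad m_1=\sum_{t\le n}q_t,\quad v_t=\log\frac{q_t/m_1}{p_t/m_0},$$
*we have $\ell_n(\theta)-\ell_n(\theta^*)\le\sum_{t\le n}v_t(Y_t)$.*

*Proof.* Let $w$ be optimal for $\theta$ and put $a_t=\log\sum_sw_se^{\langle x_t\theta,Y_s\rangle}$. Stationarity gives $w_s=1/m_1(Y_s)$. Hence $\ell_n(\theta)=\sum_t\log(q_t/m_1)(Y_t)$.

For $\theta^*$, the trial weights $w_s=1/m_0(Y_s)$ give
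$$\ell_n(\theta^*)\ge\sum_t\log(p_t/m_0)(Y_t)-\sum_t\log z_t,\qquad z_t=\sum_s(p_t/m_0)(Y_s).$$
Since $\sum_tz_t=n$, we have $\sum_t\log z_t\le0$. ∎

With $\Phi_j=\log(m_j/m_j(0))$ and suitable constants $b_t$,
$$v_t(y)=\langle\Delta_t,y\rangle+f(y)-b_t,\qquad f=\Phi_0-\Phi_1,\qquad \sum_{t\le n}E_te^{v_t}=n.\tag{1}$$
Thus a maximum over all base measures is dominated by a likelihood ratio against $e^fh$. The function $f$ is a difference of two log-Laplace transforms, however irregular $h$ may be.

## 3 Time-uniform Bregman Concentration without the Base Measure

### 3.1 A generic deviation inequality

**Theorem 3 (Main result).** *Let $k=1$ and $\delta\in(0,1]$. For a suitable absolute constant $C$, set*
$$r_n=C\Big[\log\frac1\delta+d\log(2nB_n)+\sqrt{B_n\log(2n)}\Big],\qquad \Theta_n(\delta)=\{\theta\in\Theta:W_n(\theta)\le r_n\}.$$
*For every base measure and every adaptive design, with probability at least $1-\delta$,*
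$$\ell_n(\theta)-\ell_n(\theta^*)+\tfrac12D_n(\theta)\le r_n\qquad\text{for all }n\ge1,\ \theta\in\Theta.$$
*On this event, for all $n$, the convex set $\Theta_n(\delta)$ contains $\theta^*$, and each of its points satisfies $D_n(\theta)\le4r_n$.*

The threshold depends only on the data. Each of its three terms is necessary, even at a fixed sample size.

**Theorem 4 (Lower bound).** *Let $k\ge1$, $n\ge n_0(k)$, $2\le d\le\sqrt n$, $\sqrt{2d}\le B\le n^{1/k}$ and $e^{-n}\le\delta\le1/16$. Let $\mathcal C_n$ be any set computed from $(x_t,Y_t)_{t\le n}$. Suppose it covers $\theta^*$ with probability at least $1-\delta$ for every $\theta^*\in\Theta$, every design and every $h$ supported in the ball of radius $B$. Then in one such instance, with probability at least $1/2$,*
$$\sup_{\theta\in\mathcal C_n}D_n(\theta)\ge c_k\Big[\log\frac1\delta+d\log n+\Big(\frac B{\log n}\Big)^{k/2}\log n\Big].$$

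For $k=1$ the two theorems agree up to a constant throughout this range. When $h$ is known, Ville's inequality on a net of $\Theta$ gives radius $O(\log(1/\delta)+d\log(nB))$. Learning the log-partition function therefore adds $\sqrt{B\log n}$ to the optimal radius. At fixed $\delta$, this changes its order exactly when $B\gg d^2\log n$.

The next result allows vector statistics and has the optimal coefficient on $\log(1/\delta)$. With $l=\log(2nB)$, let
$$\Gamma_n(B)=C_k\big[dl+l\,(l+\sqrt{Bl})^k\big].$$

**Theorem 5 (Vector statistics and the exact exponent).** *Let $k\ge1$ and $\delta,\beta,\varepsilon\in(0,1)$.*

*(i) With probability at least $1-\delta$, $W_n(\theta^*)\le\log(1/\delta)+\Gamma_n(B_n)$ for all $n$.*

*(ii) If $h$ is supported in the ball of radius $B\ge1$, then with probability at least $1-\beta$, for all $n$ and $\theta\in\Theta$,*
$$W_n(\theta)\ge(1-\varepsilon)K_n(\theta)-\frac{CB}{\varepsilon}\Big(\log\frac1\beta+\Gamma_n(B)\Big).$$

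Suppose $B\Gamma_n(B)=o(\log(1/\delta))$. The confidence sequence in (i) then excludes $\theta$ once $K_n(\theta)\ge(1+o(1))\log(1/\delta)$. No method does better at first order. Under a nonrandom design, if a set with coverage $1-\delta$ excludes $\theta$ with probability $1-\beta$, data processing gives
$$K_n(\theta)\ge(1-\beta)\log(1/\delta)-\log2.\tag{2}$$

**Comparison with prior work.** The finite-sample likelihood-ratio bounds cited in the introduction concern a specified family, as do the recent sharp bounds of Chardon et al. (2026) for logistic regression. With an unknown base measure, asymptotic tests are available for independent data (Gilbert et al., 1999; Huang, 2014; Ning et al., 2017). We know of no earlier finite-sample bound for $W_n$ under an adaptive design.

The scale $\sqrt{B\log n}$ also appears in the work of Liang and Han (2025) on the distance between permutation mixtures and product measures in Gaussian and Poisson families. Our lower bound combines the incidental-parameter mechanism of Neyman and Scott (1948) with an adaptive design in the spirit of Lattimore (2023).

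**Asymptotic behavior.** Suppose $k=1$ and the parameters $x_t\theta^*$ stay in a compact subset of the interior of the domain of $\mathcal L_h$. Then $|Y_t|$ has a uniformly bounded exponential moment, so $B_n=O(\log n)$ almost surely. Consequently $r_n=O(\log(1/\delta)+d\log n)$. For every such family, the radius has the same order as the Bregman information gain of a known family.

### 3.2 Specification to classical families

The same procedure applies to all families, and only $B_n$ changes. The table gives upper bounds on orders in probability when $\|\theta^*\|\le S$ and $S\ge1$.

| Response | $B_n$ | Price $\sqrt{B_n\log n}$ |
|---|---|---|
| Any family on $[0,1]$ | $S$ | $\sqrt{S\log n}$ |
| Gaussian, unit variance | $S(S+\sqrt{\log n})$ | $S\sqrt{\log n}+\sqrt S\log^{3/4}n$ |
| Poisson | $S(e^S+\log n)$ | $\sqrt{Se^S\log n}+\sqrt S\log n$ |

The statistic $F(x)=\log x$ covers Pareto exponents and Gamma shapes. The statistic $F(x)=(x,x^2)$ covers Gaussian means and variances through Theorem 5.

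### 3.3 Proof Sketch: Theorem 3

**Step 1: Comparison.** By Lemma 2 it suffices to control likelihood ratios indexed by $\theta$ and $f$. A uniform cover of the functions $f$ proves Theorem 5, but it loses a factor $\log n$.

**Step 2: Localization.** Let $H$ be the total squared Hellinger distance of the alternative. When $H$ is small, $f$ is nearly affine under each $P_t$. We encode its slopes using pairs of observations, and then its intercepts. Both codes track a median along an exponential family. They locate $f$ to squared error $O(H+M)$ using $O(M)$ bits, where $M\asymp\log n+\sqrt{B\log n}$.

**Step 3: Martingales.** The remaining error in $f$ is a geometrically decaying series whose $j$th term lies in a fixed linear space of dimension $O(j^2M)$. Ville's inequality bounds its fluctuations by a small multiple of $H$ plus $O(r_n)$. The drift $-H$ absorbs the first part.

## 4 Application: Generalized Likelihood Ratio Test in an Unknown Family

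For a candidate change time $s\ge1$, take $d=k$ and $x_t=\mathbf 1\{t>s\}I_k$. Let $G_{s,n}$ be the resulting value of $W_n(0)$, and define
$$\tau=\inf\Big\{n:\ \exists s<n,\ G_{s,n}>\log\frac{s(s+1)}\delta+\Gamma_n(B_n)\Big\}.$$
This is a joint statistic in the sense of Maillard (2019): it compares the two segments directly, without intersecting two confidence sets.

**Corollary 6.** *(i) For every i.i.d. sequence in $\mathbb R^k$, $\mathbb P(\tau<\infty)\le\delta$.*

*(ii) Let the observations be independent, with law $Q_0$ up to time $s$ and law $Q_1\propto e^{\langle\theta^*,y\rangle}Q_0$ afterwards. Assume $\theta^*\in\Theta$ and that $Q_0$ is supported in the ball of radius $B\ge1$. For $n>s$, put*
$$\bar Q=\frac{sQ_0+(n-s)Q_1}{n},\qquad J=s\,\mathrm{KL}(Q_0,\bar Q)+(n-s)\,\mathrm{KL}(Q_1,\bar Q).$$
*Then $\mathbb P(\tau\le n)\ge1-\beta$ whenever*
$$(1-\varepsilon)J>\log\frac{s(s+1)}\delta+\frac{CB}{\varepsilon}\Big(\log\frac1\beta+\Gamma_n(B)\Big).$$

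*(iii) If any stopping time satisfying (i) detects this change by time $n$ with probability at least $1-\beta$, then $J\ge(1-\beta)\log(1/\delta)-\log2$.*

*Proof.* For (i), apply Theorem 5(i) with $\theta^*=0$ and $h$ the common law, and sum over $s$. The mixture $\bar Q$ minimizes $Q\mapsto s\,\mathrm{KL}(Q_0,Q)+(n-s)\,\mathrm{KL}(Q_1,Q)$, so $K_n(0)=J$. Parts (ii) and (iii) now follow from Theorem 5(ii) and (2). ∎

For fixed $B$ and $k$, the test is thus first-order optimal among distribution-free tests as $\delta\to0$ with $\log^{k+1}n=o(\log(1/\delta))$.

## 5 Conclusion

The log-partition function can be learned together with the parameter, with finite-sample coverage under adaptive sampling. For scalar statistics the optimal radius is determined up to a constant. For $k\ge2$, a factor $\log^kn$ separates our threshold from the lower bound. We have not optimized the numerical constants, which would be needed for practical use. We also assume that the statistic $F$ is correctly specified.

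## Appendix A. Proof of the Main Result

Let $k=1$ and $\rho(u)=\min(u^2,1)$, so that $\rho(u+u')\le2\rho(u)+2\rho(u')$. Fix $N,B\ge1$ and put
$$I=[-B,B],\qquad\lambda=10+\log N,\qquad M=\lambda+\sqrt{B\lambda}.$$
We first treat the times $n\le N$ at which $Y_1,\dots,Y_n\in I$. We may assume $0<h(I)<\infty$.

### A.1 Three covering lemmas

**Lemma 7.** *(a) The convex 1-Lipschitz functions on an interval of length $T\ge1$ that vanish at a given point split into at most $e^{C\sqrt T}$ classes of uniform diameter at most $1/10$.*

*(b) Fix a measure $\mu$. Consider measures $\nu\propto e^G\mu$ of mass at most $N$, where the functions $G$ are within $1/10$ of one another. They split into at most $2+\log_2N$ classes. Each class has a measure $\nu^+$ such that every member satisfies*
$$\nu\le\nu^+,\qquad\nu^+(\psi)\le C\nu(\psi)+C\quad\text{for }0\le\psi\le1.$$

*Proof.* The convex 1-Lipschitz functions on $[0,1]$ bounded by $1$ have uniform $\epsilon$-covering number at most $e^{C/\sqrt\epsilon}$ (Bronshtein, 1976). Rescaling gives (a).

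For (b), classify by the least integer $j\ge0$ such that the mass is at most $2^j$. The normalized measures are within a factor $e^{1/5}$ of one another. Take $\nu^+$ to be $e^{1/5}2^j$ times one of them. ∎

**Lemma 8 (Tracking a median).** *For every integer $K\ge1$ there is a set $\mathcal S$ of at most $e^{CK}$ step functions on $[0,K]$ with the following property. Take finitely many $w_t>0$, $\eta_t\in[0,1]$ and $\xi_t\in[-1,1]$. Let $\mathsf E_z$ average over $t$ with weights proportional to $w_te^{\eta_tz}$. Then some $S\in\mathcal S$ satisfies*
$$\rho(uS(z)-a)\le C\,\mathsf E_z\rho(u\xi-a)+Ce^{-K}$$
*for all $z\in[0,K]$, $|u|\le K$ and $a\in\mathbb R$.*

*Proof.* Write $\mathsf P_z$ for the corresponding law. It changes by a factor at most $e$ when $z$ moves by at most $1$. It therefore suffices to treat integers $j$ and set $S(z)=S_{\lfloor z\rfloor}$.

The symmetrized KL divergence between $\mathsf P_j$ and $\mathsf P_{j+1}$ is $\mathsf E_{j+1}\eta-\mathsf E_j\eta$. These numbers sum to at most $1$. By the Pinsker and Cauchy–Schwarz inequalities, the consecutive total variation distances sum to at most $\sqrt K/2$.

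Split $\{0,\dots,K\}$ into runs, starting a new run when the distance from the first law of the current run exceeds $1/4$. There are at most $2\sqrt K$ restarts. Let $s_j$ be a median of $\xi$ under the first law of the run containing $j$. Both $\{\xi\le s_j\}$ and $\{\xi\ge s_j\}$ have $\mathsf P_j$-probability at least $1/4$. Hence
$$\rho(us_j-a)\le4\,\mathsf E_j\rho(u\xi-a).\tag{3}$$

With $\xi'$ an independent copy of $\xi$, define
$$\tau_j^2=\mathsf E_j\min\{(\xi-\xi')^2,K^{-2}\}+K^{-2}e^{-K}.$$
Then $\tau_{j+1}/\tau_j\in[e^{-1},e]$, and
$$u^2\tau_j^2\le4\,\mathsf E_j\rho(u\xi-a)+e^{-K}.\tag{4}$$
Let $\epsilon_j$ be the largest power of two not exceeding $\tau_j$. Let $S_j$ be $s_j$ rounded down to a multiple of $\epsilon_j$. Inequalities (3) and (4) give the required bound.

It remains to count the sequences $(S_j)$. There are $e^{CK}$ choices for the runs, the sequence $(\epsilon_j)$ and $S_0$. Inside a run, $S_{j+1}$ has $O(1)$ possible values given $S_j$.

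At a restart, the two outer tails beyond $s_j$ and $s_{j+1}$ each have $\mathsf P_j$-probability at least $1/(4e)$. Thus $\min\{|s_{j+1}-s_j|,1/K\}\le C\tau_j$. Since $|s_{j+1}-s_j|\le2$, it follows that $|s_{j+1}-s_j|\le CK\tau_j$, which leaves $O(K)$ values. The restarts contribute a factor $(CK)^{2\sqrt K}\le e^{CK}$. ∎

**Lemma 9 (Nearly affine functions).** *Fix an integer $K\ge1\vee\log N$, a finite measure $\mu$ on $[0,K]$ and a function $f_0$. There is a set $\mathcal G$ of at most $e^{CK}$ functions with the following property.*

*Let $\mu_t=w_te^{\eta_ty}\mu$ be finitely many measures of total mass at most $N$, with $w_t>0$ and $\eta_t\in[0,1]$. Let $|f-f_0|\le1/2$, $\xi_t\in[-1,1]$ and $b_t\in\mathbb R$. Define the loss*
$$E=\sum_t\int\rho(f(y)+\xi_ty-b_t)\,d\mu_t.$$
*Then $\sum_t\int\rho(f-g)\,d\mu_t\le C(E+1)$ for some $g\in\mathcal G$.*

*Proof.* The case of zero total mass is trivial. Otherwise let $|\mu_t|$ denote mass, and consider
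$$\Pi=\sum_t\frac{\mu_t\otimes\mu_t}{|\mu_t|}.$$
This measure has mass at most $N$. Its density with respect to $\mu\otimes\mu$ is $\sum_t(w_t^2/|\mu_t|)e^{\eta_t(y+y')}$, whose logarithm is convex and 1-Lipschitz in $y+y'$. By Lemma 7, the possible inputs split into $e^{CK}$ classes within which $\Pi(\psi)\le C\Pi'(\psi)+C$ for $0\le\psi\le1$.

*Slopes.* Apply Lemma 8 on $[0,2K]$ with weights $w_t^2/|\mu_t|$, taking $z=y+y'$, $u=y-y'$ and $a=f(y')-f(y)$. Integrating against $\Pi$ gives
$$\begin{aligned}&\int\rho\big(f(y)-f(y')+(y-y')S(y+y')\big)\,d\Pi\\&\quad\le C\sum_t\frac1{|\mu_t|}\iint\rho\big(f(y)-f(y')+\xi_t(y-y')\big)\,d\mu_t\,d\mu_t+C\le C(E+1).\end{aligned}$$

Refine the classes according to $S$. In each class choose a member whose loss is within $1$ of the infimum, and call its function $\tilde f$. Put $\chi=f-\tilde f$, so that $|\chi|\le1$. Using the last display for both members and comparing their pair measures, we get
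$$\int(\chi(y)-\chi(y'))^2\,d\Pi\le C(E+1).$$

*Intercepts.* Let $\xi_t'\in[-1,1]$ be the mean of $\chi$ under $\mu_t/|\mu_t|$. The preceding integral equals $2\sum_t\int(\chi-\xi_t')^2d\mu_t$. Apply Lemma 8 with weights $w_t$ and values $\xi_t'$, taking $z=y$, $u=1$ and $a=\chi(y)$. It gives $S'$ with $\sum_t\int\rho(\chi-S')\,d\mu_t\le C(E+1)$. Take $g=\tilde f+S'$. ∎

### A.2 Covering the alternatives

A *configuration* consists of an integer $n\le N$ and, for $t\le n$, numbers $\eta_t^0,\eta_t^1\in[-1,1]$ and $a_t\in\mathbb R$, with $\mathcal L_h(\eta_t^0)<\infty$. Here $\eta_t^0$ and $\eta_t^1$ stand for $x_t\theta^*$ and $x_t\theta$. A configuration determines all the functions in Lemma 2 and (1). Put
$$\pi_0(t|y)=\frac{p_t(y)}{m_0(y)},\qquad \pi_1(t|y)=\frac{q_t(y)}{m_1(y)},$$
$$\nu=\sum_tP_t|_I,\qquad H=\sum_tE_t(\mathbf 1_Ie^{v_t/2}-1)^2.$$

**Proposition 10.** *The configurations split into at most $e^{CM}$ classes. Each class has a bounded function $\bar f$, a measure $\nu^+$ of mass at most $CN$, and linear spaces $\mathcal V_j$ of bounded functions on $I$, with $\dim\mathcal V_j\le Cj^2M$ for $j\ge1$. Every member of the class satisfies $\nu\le\nu^+$ and admits $\varphi=\sum_{j\ge1}\psi_j$, with $\psi_j\in\mathcal V_j$, such that on $I$*
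$$|f-\bar f-\varphi|\le\frac1N,\qquad|\varphi|\le\frac14,\qquad|\psi_j|\le2^{2-j}|\varphi|,\qquad\nu^+(\varphi^2)\le C(H+M).$$

*Proof.* **Step 1: Cells and windows.** Use Lemma 7(a) on $[-3B,3B]$ to classify $\Phi_0$ and $\Phi_1$. Work within one such class, and fix a member $(\Phi_0^\circ,\Phi_1^\circ)$.

Let $R=\lceil\sqrt{B/\lambda}\rceil$, $w=2B/R$ and $y_i=-B+iw$. Partition $I$ into cells $I_i$ with endpoints $y_i,y_{i+1}$, for $0\le i<R$. For $r\in\{0,1\}$, set
$$\alpha_i^r=\frac{\Phi_r^\circ(y_i)-\Phi_r^\circ(y_{i-1})-\lambda}{w},\qquad \beta_i^r=\frac{\Phi_r^\circ(y_{i+2})-\Phi_r^\circ(y_{i+1})+\lambda}{w}.$$
Under $\pi_r(\cdot|y)$, the mean of $e^{\pm w\eta^r}$ is $e^{\Phi_r(y\pm w)-\Phi_r(y)}$. Markov's inequality and convexity therefore give
$$\pi_r\big(\eta^r\notin[\alpha_i^r,\beta_i^r]\,\big|\,y\big)\le2e^{1/5-\lambda}\le3e^{-\lambda}\qquad(y\in I_i).\tag{5}$$

Let $K_i=\lceil w\sum_r(\beta_i^r-\alpha_i^r)\rceil\ge4\lambda$. The differences of increments of $\Phi_r^\circ$ telescope, so
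$$\sum_iK_i\le C(w+\lambda R)\le CM.$$

**Step 2: A cover at the scale $H+M$.** Let $T_i$ be the set of rounds with $\eta_t^r\in[\alpha_i^r,\beta_i^r]$ for both values of $r$. Let $H_i$ be the contribution of $I_i$ to $H$.

Use the variable $z=K_i(y-y_i)/w\in[0,K_i]$. For $t\in T_i$, the measure $P_t|_{I_i}$ is a tilt of the fixed measure $e^{\alpha_i^0y}h|_{I_i}$, with slope in $[0,1]$ in this variable. Moreover,
$$v_t=\big[f(y)+(\alpha_i^1-\alpha_i^0)y\big]+\xi_tz+\text{constant},\qquad|\xi_t|\le1.$$
The bracket is within $1/5$ of a fixed function. Lemma 9 thus applies to the rounds in $T_i$. Its loss is at most $CH_i$, because $\rho(v)\le C(e^{v/2}-1)^2$.

For the remaining rounds, combine (5) with $\pi_0\le2\pi_1+2(\sqrt{\pi_0}-\sqrt{\pi_1})^2$. This gives
$$\sum_{t\notin T_i}P_t(I_i)\le9e^{-\lambda}\nu(I_i)+2H_i.$$
Joining the cells, we obtain a function $g$, from a fixed set of size $e^{CM}$, with $\nu(\rho(f-g))\le C(H+M)$.

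Refine the classes according to $g$, and according to Lemma 7(b) applied to $\nu$. In each class choose a representative whose value of $H$ is within $1$ of the infimum, and mark its functions with bars. Using the bound for a member and for the representative, and comparing their measures, gives
$$\nu^+((f-\bar f)^2)\le C(H+M).\tag{6}$$

**Step 3: Linear spaces.** On $I_i$, discard from $e^{\Phi_r}$ the terms whose exponent lies outside $[\alpha_i^r,\beta_i^r]$. In each remaining term, replace $e^u$, where $u=(\eta_t^r-\alpha_i^r)(y-y_i)\in[0,K_i]$, by its Taylor polynomial of degree $4K_i$. The relative error of this replacement is
$$\mathbb P(\mathrm{Poisson}(u)>4K_i)\le e^{(e-1)u-4K_i}\le e^{-\lambda}.\tag{7}$$
We obtain $G_r$ with $1-4e^{-\lambda}\le G_re^{-\Phi_r}\le1$. On each cell, $G_r$ is $e^{\alpha_i^ry}$ times a polynomial of degree at most $4K_i$.

Put $V_r=G_re^{-\bar\Phi_r}-1$, so that $|V_r|\le1/8$. Define
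$$\varphi=\log(1+V_0)-\log(1+V_1),\qquad\psi_j=(-1)^{j+1}\frac{V_0^j-V_1^j}{j}.$$
Then $|f-\bar f-\varphi|\le5e^{-\lambda}$. Together with (6), this gives the three claims about $\varphi$. Also,
$$|\psi_j|\le8^{1-j}|V_0-V_1|\le2^{2-j}|\varphi|.$$

On $I_i$, the function $\psi_j$ is a linear combination of the functions $y^me^{l(\alpha_i^ry-\bar\Phi_r(y))}$ with $r\in\{0,1\}$, $0\le l\le j$ and $0\le m\le4lK_i$. Summing over the cells gives dimension at most $Cj^2M$. ∎

### A.3 Martingale bounds and conclusion

We use fractional powers of likelihood ratios, as in Wong and Shen (1995) and Zhang (2006). Let $\kappa\in(0,1/4]$ be a constant chosen below. Take a $1/(NB)$-net of $\Theta$ with at most $(3NB)^d$ points. For $x>0$, put
$$A=x+C\big(M+d\log(3NB)\big).$$
The classes of Proposition 10 are nonrandom. Extend all functions in $\mathcal V_j$ by zero outside $I$. With probability at least $1-e^{-x}$, the following two bounds hold.

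*First bound.* For a class and a net point $\bar\theta$, let $g_t(y)=x_t(\bar\theta-\theta^*)y+\bar f(y)$. This function is predictable. By Ville's inequality and a union bound, whenever $Y_1,\dots,Y_n\in I$,
$$\sum_{t\le n}g_t(Y_t)\le\frac A\kappa+\frac1\kappa\sum_{t\le n}\log E_t[\mathbf 1_Ie^{\kappa g_t}].\tag{8}$$

*Second bound.* Fix a class, $j\ge1$ and a power of two $U\in[1,CN]$. Whenever $\sum_{t\le n}P_t|_I\le\nu^+$, every $\psi\in\mathcal V_j$ with $|\psi|\le1$ and $\nu^+(\psi^2)\le U$ satisfies
$$\sum_{t\le n}(\psi(Y_t)-E_t\psi)\le2\kappa U+Cj^2A/\kappa.\tag{9}$$
Indeed, these functions form the unit ball of a norm, which has a $1/2$-net of size at most $5^{\dim\mathcal V_j}$. Each net point satisfies $E_te^{\kappa\psi}\le\exp(\kappa E_t\psi+\kappa^2E_t\psi^2)$. Apply Ville's inequality to it at level $e^{-A-j}5^{-\dim\mathcal V_j}$, and sum over all choices. The supremum of a linear functional on the ball is at most twice its maximum on the net.

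Now take $n\le N$ with $B_n\le B$, and $\theta\in\Theta$. Consider the configuration supplied by Lemma 2. Choose $U$ within a factor two above $1\vee\nu^+(\varphi^2)$. Applying (9) to each $2^{j-2}\psi_j$ gives
$$Z:=\sum_t(\varphi(Y_t)-E_t\varphi)\le C\kappa(H+M)+CA/\kappa.$$
For the net point nearest to $\theta$, we have $|v_t-(g_t+\varphi-b_t)|\le2/N$ on $I$. Adding a constant to $g_t$ changes both sides of (8) equally, so $b_t$ need not be predictable. Hence
$$\sum_tv_t(Y_t)\le4+Z+\frac A\kappa+\frac1\kappa\sum_t\log E_t\big[\mathbf 1_Ie^{\kappa(v_t-\varphi+E_t\varphi)}\big].$$

By Hölder's inequality with exponents $1/(2\kappa)$ and $1/(1-2\kappa)$, the last term is at most
$$2\sum_t\log E_t[\mathbf 1_Ie^{v_t/2}]+2\kappa\,\nu(\varphi^2).$$
Using $\log u\le u-1$ and (1),
$$2\sum_t\log E_t[\mathbf 1_Ie^{v_t/2}]\le\sum_t\big(E_t[\mathbf 1_Ie^{v_t}]-1\big)-H\le-H.$$
For a sufficiently small absolute $\kappa$, we conclude that $\sum_tv_t(Y_t)\le CA-H/2$.

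Next take $h'=e^fh|_I$. Let $u_t$ be the Hellinger affinity of $P_t$ and $P_{x_t\theta,h'}$, and let $Z_t=E_t[\mathbf 1_Ie^{v_t}]$. The $t$th term of $H$ equals
$$Z_t-2\sqrt{Z_t}\,u_t+1\ge1-u_t^2\ge1-u_t.$$
Thus $H\ge D_n(\theta)$.

Finally, take a union bound over powers of two $N$ and $B$, with $x=\log(4NB/\delta)$. For each $n$, choose $N\in[n,2n]$ and $B\in[B_n,2B_n]$. Lemma 2 then gives Theorem 3. ∎

## Appendix B. Vector Statistics

In this appendix, $\lambda=10+\log(NB)$. The next lemma uses polynomial approximation of mixtures, in the manner of Ghosal and van der Vaart (2001).

**Lemma 11.** *Consider the functions $\Phi(y)=\log\sum_t\pi_te^{\langle\eta_t,y\rangle}$ on $[-B,B]^k$, where $\pi$ is a probability vector and $\|\eta_t\|\le1$. They have a uniform $1/N$-cover of log-cardinality at most $C_k\lambda(\lambda+\sqrt{B\lambda})^k$.*

*Proof.* Let $R=\lceil\sqrt{B/\lambda}\rceil$. Divide $[-B,B]^k$ into equal cubes $I_i$ and $[-1,1]^k$ into equal cubes $J_j$, indexed by $i,j\in\{1,\dots,R\}^k$. The product $a=4B/R^2$ of their side lengths is at most $4\lambda$. It is at least $\lambda$ unless $R=1$.

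Call $(i,j)$ *active* if, at some $y\in I_i$, the terms with $\eta_t\in J_j$ carry a fraction at least $e^{-(k+1)\lambda}$ of the sum. Discarding the inactive pairs causes relative error at most $R^ke^{-(k+1)\lambda}\le e^{-\lambda}$.

If $(i,j)$ is active at $y$, then for every $y'$ there is $\eta\in J_j$ with
$$\Phi(y')-\Phi(y)\ge\langle\eta,y'-y\rangle-(k+1)\lambda.$$
Adding this inequality for two active pairs gives $\langle\eta-\eta',y-y'\rangle\ge-2(k+1)\lambda$. If $i+j=i'+j'$, then $u=i-i'$ therefore satisfies
$$a\big(\|u\|^2-2\sqrt k\,\|u\|-k\big)\le2(k+1)\lambda.$$
Hence $\|u\|\le C_k$, and there are at most $C_kR^k$ active pairs.

For an active pair, let $y_i$ and $\zeta_j$ be the lower corners of its cubes. Factor out $e^{\langle\zeta_j,y-y_i\rangle}$. The remaining exponents $\langle\eta_t-\zeta_j,y-y_i\rangle$ lie in $[0,4k\lambda]$. As in (7), expansion to degree $C_k\lambda$ has relative error at most $e^{-\lambda}$.

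Rescale $I_i$ to $[0,1]^k$. The resulting polynomial has at most $C_k\lambda^k$ coefficients. They lie in $[0,e^{4k\lambda}c_0]$, where $c_0$ is its constant term. Activity gives $|\log c_0|\le C_k(B+\lambda)$.

Round $\log c_0$, and the ratios of the coefficients to $c_0$, to precision $e^{-C_k\lambda}$. Each pair, including its indices, is then specified by $C_k\lambda^{k+1}$ bits. The total error in $\Phi$ is at most $10e^{-\lambda}\le1/N$. ∎

**Proof of Theorem 5.** Let $I$ be the ball of radius $B$, and fix $\kappa\in(0,1]$. Cover $\Phi_0$ and $\Phi_1$ by Lemma 11, and cover $\Theta$ as in Appendix A. Each $v_t$ is then, up to a constant, within $3/N$ on $I$ of a predictable function from a finite family.

The argument for (8) gives, with probability at least $1-e^{-x}$, for all $\theta$ and all $n\le N$ with $B_n\le B$,
$$\sum_tv_t(Y_t)\le\frac{x+\Gamma_N(B)}\kappa+\frac1\kappa\sum_t\log E_t[\mathbf 1_Ie^{\kappa v_t}].\tag{10}$$
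For $\kappa=1$, the last sum is nonpositive by (1). Lemma 2 and the dyadic union bound prove (i), after enlarging $C_k$.

For (ii), put $u_t=v_t-\log E_te^{v_t}$. This is the log-density of $Q_t=P_{x_t\theta,e^fh}$ with respect to $P_t$. Since $v_t$ is 4-Lipschitz, $|u_t|\le8B$ on $I$.

Take $\kappa=\varepsilon/(10B)$. The inequality $u^2\le(2+|u|)(e^u-1-u)$ gives
$$\frac1\kappa\log E_te^{\kappa u_t}\le E_tu_t+\kappa E_tu_t^2\le-(1-\varepsilon)\,\mathrm{KL}(P_t,Q_t).$$
Also $\sum_t\log E_te^{v_t}\le0$. The last term of (10) is therefore at most $-(1-\varepsilon)K_n(\theta)$. Conclude with $W_n(\theta)\ge\ell_n(\theta^*)-\ell_n(\theta)$, Lemma 2 and a union bound over dyadic $N$. ∎

## Appendix C. Proof of the Lower Bound

Let $\sigma(u)=1/(1+e^{-u})$. For $z_1,\dots,z_m\in[-1,1]$ with mean $\bar z$, write $V=\sum_t(z_t-\bar z)^2$. Then
$$\inf_{\alpha\in[-\infty,\infty]}\sum_t\mathrm{Hel}^2\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\sigma(z_t+\alpha))\big)\ge cV.\tag{11}$$
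To see this, bound each term below by $c\rho(z_t+\alpha)$. The sum of the $\rho(z_t+\alpha)$ is at least $V/9$ if $|\alpha|\le2$, and equals $m\ge V$ otherwise.

**Lemma 12 (Hiding an intercept).** *There is a rule choosing $z_t\in[-1,1]$ from past signs $\epsilon_1,\dots,\epsilon_{t-1}$ with the following properties. If $\alpha$ is uniform on $[-1,1]$ and $\mathbb P(\epsilon_t=1\mid\text{past},\alpha)=\sigma(z_t+\alpha)$, the signs are marginally independent and fair. With probability at least $0.99$, the first $m$ offsets satisfy $V\ge\frac12\log m-C$.*

*Proof.* Choose $z_t\in[-1,1]$ so that the posterior mean of $\sigma(z_t+\alpha)$ is $1/2$. This makes the signs fair. Consequently, on every path, the function $\Lambda(\alpha)=\prod_{t\le m}2\sigma(\epsilon_t(z_t+\alpha))$ satisfies $\int_{-1}^1\Lambda=2$.

On $[-1,1]$ we have $(\log\Lambda)''\le-cm$. It follows that $\max\log\Lambda\ge\frac12\log m-C$.

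On the other hand, $\log(2\sigma(\epsilon u))\le\epsilon u/2-u^2/10$ for $|u|\le2$. Writing $z_t+\alpha=(z_t-\bar z)+(\bar z+\alpha)$ gives
$$\max\log\Lambda\le\frac12\sum_t\epsilon_t(z_t-\bar z)+\frac5{8m}\Big(\sum_t\epsilon_t\Big)^2.$$
By Chebyshev's inequality, the last term is at most $C$ with probability at least $0.995$.

For fixed $\zeta$, the process $\exp\big(2\sum_t\epsilon_t(z_t-\zeta)-2\sum_t(z_t-\zeta)^2\big)$ is a supermartingale. Take a union bound over a grid of mesh $1/m$ in $[-1,1]$, and use the point nearest to $\bar z$. With probability at least $0.995$,
$$\sum_t\epsilon_t(z_t-\bar z)\le V+\tfrac12\log m+C.$$
Combining the three bounds proves the lemma. ∎

**Proof of Theorem 4.** It suffices to give one instance for each term. In the first two, we divide the rounds as evenly as possible among $G\le\sqrt n$ strata and run Lemma 12 independently in each. By Markov's inequality, for large $n$ and fair signs,
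$$\sum_{g\le G}V_g\ge cG\log n\quad\text{with probability at least }0.98.\tag{12}$$

**Step 1: The base measure.** Put $A=2\log n$. We may assume $B\ge20kA$, since otherwise the last term in the theorem is at most $C_k\log n$. Let
$$J=\big\lfloor\sqrt{B/(20kA)}\big\rfloor,\qquad\omega=10AJ\sqrt k,\qquad h=\sum_{u\in\{0,\dots,2J-1\}^k}e^{-A\|u\|^2}\delta_{\omega u}.$$
This measure is supported in the ball of radius $B$. The strata are the points $u$ whose first coordinate is even. Their number satisfies $c_k(B/\log n)^{k/2}\le G\le\sqrt n$.

In stratum $u$, put $\eta_u=2A(u+e_1/2)/\omega$. Let $x_t$ have first column $2\eta_u$, second column $2z_te_1/\omega$, and all other columns zero. Its norm is at most $1$. Read the outcome $\omega(u+e_1)$ as $+1$ and every other outcome as $-1$.

Compare two experiments:

- The parameter is $\theta^*=e_1/2$ and the base measure is $h$.
- The parameter is $\theta^1=(e_1+e_2)/2$. The base measure is $h$ with the weight of each atom $\omega(u+e_1)$ multiplied by $e^{\alpha_u}$, where the $\alpha_u$ are independent and uniform on $[-1,1]$.

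In the first experiment, the probability of $\omega u'$ is proportional to $\exp(-A\|u'-u-e_1/2\|^2)$. The squared distance is $1/4$ on the pair $\{u,u+e_1\}$ and at least $5/4$ elsewhere. Hence, in both experiments, an observation falls outside its pair with probability at most $C_ke^{-A}=C_kn^{-2}$.

Conditionally on the pair, the log-odds are $0$ in the first experiment and $z_t+\alpha_u$ in the second. By Lemma 12, the two laws of the data are within $C_k/n$ in total variation. Coverage in the second experiment thus forces $\theta^1\in\mathcal C_n$ with probability at least $1-\delta-C_k/n$ in the first.

For any $h'$ charging the pair of stratum $u$, the conditional log-odds of $P_{x_t\theta^1,h'}$ are $z_t+\alpha_u'$, with $\alpha_u'$ independent of $t$. The full affinity with $P_t$ exceeds the conditional affinity by at most $C_k/n$. If $h'$ does not charge the pair, the affinity is at most $C_k/n$. Therefore (11) gives
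$$D_n(\theta^1)\ge c\sum_uV_u-C_k.$$
Together with (12), this yields the last term of the theorem with probability at least $1/2$.

**Step 2: The dimension.** Let $h=\delta_0+\delta_{\sqrt{2d}\,e_1}$ and $\theta^*=0$. Use strata $g=2,\dots,d$, with
$$x_t=\frac{e_1(z_te_1+e_g)^\top}{\sqrt2},\qquad\theta_\alpha=\frac{(1,\alpha_2,\dots,\alpha_d)}{\sqrt d}.$$
Under $\theta_\alpha$ the log-odds are $z_t+\alpha_g$. Averaging over independent uniform $\alpha_g$ gives exactly the law under $\theta^*$. Hence $\mathcal C_n$ contains some $\theta_\alpha$ with probability at least $1-\delta$. On the event in (12), every $\theta_\alpha$ has $D_n(\theta_\alpha)\ge cd\log n$, by (11).

**Step 3: The confidence level.** Let $h=\delta_0+\delta_{e_1}$, $x_t=(-1)^te_1e_1^\top$, $\theta^*=0$ and $\theta^1=\sqrt{\log(1/\delta)/n}\;e_1$. The KL divergence from the law under $\theta^*$ to the law under $\theta^1$ is at most $\frac18\log(1/\delta)$.

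If $\mathcal C_n$ excluded $\theta^1$ with probability at least $1/2$ under $\theta^*$, data processing would make this divergence at least $\frac12\log\frac1{4\delta}\ge\frac14\log\frac1\delta$, a contradiction. Finally, (11) gives $D_n(\theta^1)\ge c\log(1/\delta)$. ∎
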